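# Inductive Inference with Few Mind Changes and Bounded Characteristic Samples in Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification in the limit, from complete data, of an indexed family $L_1,L_2,\dots$ of recursive languages of VC dimension at most $d$. For every $\varepsilon>0$ we construct a computable inference machine which makes at most $(1+\varepsilon)\log_2 i+O_\varepsilon(1)$ mind changes on $L_i$, and for which every language has a characteristic sample of $O_\varepsilon(d^3\log(d+1))$ examples, whatever its index. Equivalence of languages need not be decidable, and in general the coefficient of $\log_2 i$ cannot be brought below 1. The guesses of this machine are recursive languages which may lie outside the family. We show that this is unavoidable. With guesses from the family, characteristic samples of $O(d^2)$ examples are always attainable. But for some family of VC dimension 1 with decidable equivalence, every such machine with bounded characteristic samples makes arbitrarily many mind changes on a single language. Throughout, samples are measured only by the number of their examples.

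## 1. Introduction

A machine that identifies a language in the limit, in the sense of Gold[7], may err for a long time before it settles. There are two classical ways to limit this uncertainty. One is to bound the number of mind changes. The other is to ask for a small *characteristic sample*, that is, a set of examples whose presence in the data makes the current guess correct, whatever else the data contain (Gold[8], Goldman&Mathias[9], de la Higuera[4]).

Mukouchi[18] linked mind changes to finite sets of examples. Assuming that equivalence of languages is decidable, he characterized inference with at most $n$ mind changes by $n$-bounded finite tell-tales. Lange&Zeugmann[14] then gave general characterizations by recursively generable finite sets. These theorems do not bound the size of the sets. Moreover, a class as simple as the rational half-lines admits no constant bound on mind changes, so in general the bound must depend on the target. Barzdin&Freivalds[1] showed that $(1+o(1))\log_2 i$ mind changes suffice for the $i$-th member of any indexed family, and that this is optimal (see also [5]). The examples that cause the mind changes in their method are again about $\log_2 i$ in number.

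Sample sizes independent of the target have been obtained in the theory of teaching. Chen&Cheng&Tang[3] bounded the recursive teaching dimension[20] of a finite class in terms of its VC dimension $d$, and Hu et al.[12] improved the bound to $O(d^2)$. The same bound follows for the no-clash teaching of Kirkpatrick&Simon&Zilles[13], which is the combinatorial form of characteristic samples. Matching lower bounds have recently been announced[21, 22]. The upper bounds are proved by choosing a smallest nonempty subclass of a certain kind, and so they need finiteness. Indeed, an infinite class of VC dimension 1 can have infinite recursive teaching dimension (see Gao et al.[6]). The recent bounds of [23] assume finite Littlestone dimension, which also fails for the half-lines.

In this paper, we show that every indexed family of finite VC dimension has a single computable machine which comes arbitrarily close to the Barzdin–Freivalds rate and has characteristic samples of bounded size. Nothing has to be decidable except membership. The main step is a lemma of the following kind. Suppose an adversary repeatedly replaces a language by another one, and has to respect only a bounded sample that we choose each time. Then we can make the latest language agree with almost all examples collected so far, however long the process runs.

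We use the weighted majority method of Littlestone&Warmuth[15] and the nets of Haussler&Welzl[10]. Lemma 3.3 adapts the counting argument of [3, 12]. Our repeated replacement of blocks of examples by nets resembles the merge-and-reduce technique (Matoušek[17]). The small samples that refute a whole subclass are certificates in the sense of Hellerstein et al.[11].

In Section 2, we fix the definitions and quote three results. In Section 3, we introduce ranked tell-tale systems and prove the main theorem, in which the guesses may be recursive languages outside the family. In Section 4, we restrict the guesses to the family. We obtain characteristic samples of $O(d^2)$ examples, and show that bounded samples and bounds on mind changes can then be incompatible, even under Mukouchi's assumption.

## 2. Preliminaries

We take $U=\{0,1,2,\dots\}$ as the universal set and call its elements *points*. Any infinite recursively enumerable set can be numbered in this way. A *language* is a subset $L$ of $U$, possibly empty, and $L(x)$ denotes its characteristic function. Logarithms are to base 2, and $d$ is a positive integer.

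**Definition 2.1.** An *indexed family* is a sequence $\Gamma=L_1,L_2,\dots$ of languages such that $L_i(x)$ is computable from $i$ and $x$. A *hypothesis space* is an indexed family $G_1,G_2,\dots$ whose indices are used as guesses.

**Definition 2.2.** An *example* is a pair $(x,y)\in U\times\{0,1\}$, and a *sample* is a finite set of examples. We write $S\sqsubseteq L$, and call $S$ a sample of $L$, if $L(x)=y$ for all $(x,y)\in S$. A *complete presentation* of $L$ is an infinite sequence of examples of $L$ in which every point occurs.

A binary string $c$ is regarded as a function on $\{0,\dots,|c|-1\}$. We write $S\sqsubseteq c$ if $x<|c|$ and $c(x)=y$ for all $(x,y)\in S$. We use the same notation for single examples.

**Definition 2.3.** An *inference machine* is a total computable function $M$ on finite sequences of examples. Its value is the current guess, or the symbol "?" as long as no guess has been made. A *mind change* is the replacement of one guess by another. The machine *identifies* $\Gamma$ with respect to $G_1,G_2,\dots$ if, on every complete presentation of every $L_i$, its guesses converge to some $g$ with $G_g=L_i$.

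**Definition 2.4.** A sample $S\sqsubseteq L$ is a *characteristic sample* of $L$ for $M$ if $G_{M(\sigma)}=L$ for every finite sequence $\sigma$ of examples of $L$ that contains all elements of $S$.

**Definition 2.5.** Let $B$ be a set of languages, or of strings of equal length. A *trace* of $B$ on a finite set $Y$ of points is a sample $\{(x,c(x))\mid x\in Y\}$ with $c\in B$. The set $Y$ is *shattered* if there are $2^{|Y|}$ traces on it. The *VC dimension* of $B$ is the supremum of the sizes of shattered sets.

**Theorem 2.1 (Sauer[19]).** *A class of VC dimension at most $d$ has at most $(\mathrm{e}m/d)^d$ traces on any set of $m\ge d$ points.*

**Theorem 2.2 (Haussler&Welzl[10], Blumer et al.[2]).** *There is a constant $C_0$ with the following property. Let $\mathcal R$ be a class of subsets of a finite set, of VC dimension at most $d$. Let $\mu$ be a probability distribution on that set, and let $0<\eta\le 1/2$. Then some set of at most $C_0(d/\eta)\log(1/\eta)$ points meets every $R\in\mathcal R$ with $\mu(R)>\eta$.*

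**Theorem 2.3 (Hu et al.[12]).** *In every nonempty finite class of VC dimension at most $d$, some member has a sample of size at most $40d^2$ which is a sample of no other member.*

## 3. Inductive Inference with Unrestricted Guesses

We begin with the limit on what can be achieved. The argument is that of Barzdin&Freivalds[1, 5]. We include it to show that VC dimension 1 is enough for it.

**Proposition 3.1.** *There is an indexed family $\Gamma$ of VC dimension 1 with the following property. If $M$ identifies $\Gamma$ with respect to any hypothesis space, then for infinitely many $i$ it makes more than $\log i-2$ mind changes on some complete presentation of $L_i$.*

**Proof:** Split $U$ effectively into infinite sets $U_1,U_2,\dots$. Let $M_1,M_2,\dots$ list the partial computable functions, each infinitely often. Put $L_1=\emptyset$. For $n\ge1$, name the indices $2^n\le i<2^{n+1}$ by the binary words of length $n$. Their languages are initially empty. We keep a word $v$, the current common content $A$ of the languages whose names extend $v$, and a sequence $\sigma$ of examples of $A$. All three are initially empty.

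While $|v|<n$, do the following. Take a new point $x\in U_n$ that exceeds all points in $\sigma$ and the current step number. Add it to the languages whose names extend $v1$. Search for an extension $\sigma'$ of $\sigma$, consisting of examples of $A$ or of examples of $A\cup\{x\}$, such that $M_n(\sigma')$ is a guess different from $M_n(\sigma)$. Continue with $(v0,A,\sigma')$ or $(v1,A\cup\{x\},\sigma')$, respectively.

Membership of $x$ is settled after $x$ steps, so $\Gamma$ is an indexed family. The sets $\{i\mid x\in L_i\}$ are pairwise nested or disjoint, so no two points are shattered.

Suppose $M_n$ identifies $\Gamma$. If a search never ended, both $A$ and $A\cup\{x\}$ would belong to $\Gamma$, and $M_n$ would fail on one of them. Hence all $n$ searches end. The final $\sigma$ consists of examples of some $L_i$ with $2^n\le i<2^{n+1}$, and it causes at least $n-1$ mind changes. ∎

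**Definition 3.1.** Let $G_1,G_2,\dots$ be a hypothesis space. A *ranked tell-tale system* for $\Gamma$, of size $k$ and bound $f$, is a recursively enumerable set $\mathcal T$ of triples $(S,r,g)$. Here $S$ is a sample of size at most $k$, the *rank* $r$ is a nonnegative integer, and $g$ is a guess. We require the following for every $i$.

(1) $\mathcal T$ contains a triple $(\emptyset,0,g_0)$.

(2) If $(S,r,g)\in\mathcal T$ and $S\sqsubseteq L_i$, then $r\le f(i)$.

(3) If $(S,r,g)\in\mathcal T$, $S\sqsubseteq L_i$ and $G_g\ne L_i$, then there is $(S',r',g')\in\mathcal T$ with $S'\sqsubseteq L_i$ and $r'>r$.

Condition (3) corresponds to the recursive clause in Mukouchi's pairs of $n$-bounded finite tell-tales[18]. His parameter counts the remaining mind changes downwards, while our rank counts upwards. Since the triples only have to be enumerated, no test of equivalence is involved.

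**Lemma 3.2.** *Suppose $\Gamma$ has a ranked tell-tale system of size $k$ and bound $f$. Then some machine identifies $\Gamma$ with at most $f(i)$ mind changes on $L_i$ and with characteristic samples of size at most $k+1$.*

**Proof:** Enumerate the system as $(S_m,r_m,g_m)$, $m\ge0$, beginning with the triple in (1). Consider the following procedure.

**Procedure** $M$;
**begin**
&emsp;$D:=\emptyset$; $r:=0$; output $g_0$;
&emsp;**repeat**
&emsp;&emsp;read an example and add it to $D$;
&emsp;&emsp;let $t$ be the largest point in $D$;
&emsp;&emsp;among the $m\le t$ with $S_m\subseteq D$, take the first with largest $r_m$;
&emsp;&emsp;**if** $r_m>r$ **then begin** $r:=r_m$; output $g_m$ **end**
&emsp;**forever**
**end.**

On examples of $L_i$, every mind change increases $r$, and $r\le f(i)$ by (2). Among the triples whose samples are samples of $L_i$, let the $m$-th have the largest rank. By (3), every such triple of rank $r_m$ carries a correct guess. As soon as $D$ includes $S_m\cup\{(m,L_i(m))\}$, we have $r=r_m$. Hence this set is a characteristic sample. Every complete presentation eventually includes it, and no further guess is then made. ∎

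If we allowed size $O(\log i)$, we could take for $S$ a list of successive mistakes of a majority vote, and for $r$ its length. The next two lemmas let us replace the list by a bounded sample.

Let $B$ be a set of strings of equal length. A sample $R$ *forces* a sample $Q$ in $B$ if $R\sqsubseteq c$ implies $Q\sqsubseteq c$ for all $c\in B$. Put $\ell=8d$, fix an integer $s\ge1$, and define

$$\operatorname{Irr}(B,Q)=\{c\in B\mid Q\sqsubseteq c,\text{ and no }R\sqsubseteq c\text{ with }|R|\le s+2\ell\text{ forces }Q\text{ in }B\}.$$

**Lemma 3.3.** *Let $B_0$ be a set of strings of equal length, of VC dimension at most $d$. Let $Q_1,\dots,Q_\ell$ be samples of size at most $2s+2\ell$, and put $B_j=\operatorname{Irr}(B_{j-1},Q_j)$. Then $B_\ell$ is empty.*

**Proof:** Suppose not. For $j=\ell,\dots,0$ we find a set $Y_j$ of $\ell-j$ points on which $B_j$ has at least $(3/2)^{\ell-j}$ traces. Take $Y_\ell=\emptyset$.

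Let $Y_j$ be given with $j\ge1$. Let $\pi$ be a trace of $B_j$ on $Y_j$, say $\pi\sqsubseteq c\in B_j$. Call an example in $Q_j$ *free* for $\pi$ if $\pi$ does not force it in $B_{j-1}$. Together with its free examples, $\pi$ is a sample of $c$ that forces $Q_j$ in $B_{j-1}$. This sample therefore has more than $s+2\ell$ elements. Since $|\pi|<\ell$, more than $s+\ell\ge|Q_j|/2$ examples are free for $\pi$.

By averaging, some $(x,y)\in Q_j$ is free for more than half of the traces. We have $x\notin Y_j$, since otherwise $(x,y)$ would belong to each trace. Every trace $\pi$ extends by $(x,y)$ to a trace of $B_{j-1}$. If $(x,y)$ is free for $\pi$, then $\pi$ also extends by $(x,1-y)$. Thus we can take $Y_{j-1}=Y_j\cup\{x\}$.

Finally $B_0$ has at least $(3/2)^{8d}>25^d$ traces on $8d$ points. Theorem 2.1 allows at most $(8\mathrm e)^d<22^d$, a contradiction. ∎

**Definition 3.2.** A *$d$-tree* is a recursive, prefix-closed set $\mathcal A$ of binary strings such that, for every $n$, the set $\mathcal A_n$ of its strings of length $n$ has VC dimension at most $d$. A *move* is a pair $(c,e)$ of a string $c\in\mathcal A$ and an example $e\sqsubseteq c$. A *selector* assigns a sample to every finite sequence of moves, and $\emptyset$ to the empty sequence.

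Given a selector and moves $(c_1,e_1),\dots,(c_T,e_T)$, let $S_u$ be the sample assigned to the first $u$ moves. The sequence is a *play* if $|c_u|\le|c_{u+1}|$ and $S_u\sqsubseteq c_{u+1}$ for $1\le u<T$.

Note that $c_{u+1}$ has to respect only $S_u$. It may contradict the earlier samples and the examples $e_1,\dots,e_u$.

**Lemma 3.4.** *Let $0<\delta\le1/2$ be rational. There is $k=O(d^3\delta^{-1}\log(d/\delta))$ such that every $d$-tree $\mathcal A$ has a selector, computable uniformly from a decision procedure for $\mathcal A$, with the following properties for every play of $T\ge1$ moves.*

*(1) $S_T\sqsubseteq c_T$ and $|S_T|\le k$.*

*(2) If $c\in\mathcal A$, $|c|\ge|c_T|$ and $S_T\sqsubseteq c$, then $e_u\sqsubseteq c$ for all but at most $\delta T$ rounds $u\le T$.*

**Proof:** Put $\eta=\delta/(2\ell+1)$ and $s=\lceil C_0(d/\eta)\log(1/\eta)\rceil$. For an interval $I$ of rounds, let $\operatorname{err}(c,I)$ be the number of $v\in I$ with $e_v\not\sqsubseteq c$.

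*Nets.* For an interval $I\subseteq(0,u]$ there is a sample $N_u(I)\sqsubseteq c_u$ of size at most $s$ such that

$$c\in\mathcal A,\quad |c|\ge|c_u|,\quad N_u(I)\sqsubseteq c\quad\Longrightarrow\quad \operatorname{err}(c,I)\le\operatorname{err}(c_u,I)+\eta|I|.\tag{a}$$

For empty $I$, take the empty sample. Otherwise, consider the sets $\{x\mid c(x)\ne c_u(x)\}$ with $c\in\mathcal A_{|c_u|}$, which form a class of VC dimension at most $d$. Apply Theorem 2.2 to the distribution of the point of $e_v$ for a uniformly chosen $v\in I$, and label the resulting points by $c_u$. This gives (a) for $|c|=|c_u|$, and prefix-closure gives it for longer strings. A suitable sample can be found by a finite search.

*The selector.* We keep samples $Q_1,\dots,Q_\ell$ of size at most $2s+2\ell$, initially empty. Their current values determine the sets

$$B_0(n)=\mathcal A_n,\qquad B_j(n)=\operatorname{Irr}(B_{j-1}(n),Q_j).$$

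Each round $u$ will receive a *level* $\lambda(u)\in\{1,\dots,\ell\}$. For $0\le j\le\ell$, let $a_j(u)$ be the last round $v\le u$ with $\lambda(v)\le j$, or 0 if there is none. Thus $a_0(u)=0$ and $a_\ell(u)=u$. In round $u$ we proceed as follows.

(i) Let $j=\lambda(u)$ be least with $c_u\notin B_j(|c_u|)$. It exists by Lemma 3.3.

(ii) We have $c_u\in B_{j-1}(|c_u|)$ and $Q_j\subseteq S_{u-1}\sqsubseteq c_u$. Hence some $R_u\sqsubseteq c_u$ of size at most $s+2\ell$ forces $Q_j$ in $B_{j-1}(|c_u|)$. Find the first such $R_u$.

(iii) Put $I_u=(a_j(u-1),u]$. Replace $Q_j$ by $R_u\cup N_u(I_u)$, and empty $Q_{j+1},\dots,Q_\ell$.

(iv) Output

$$S_u=Q_1\cup\dots\cup Q_\ell\ \cup\ \bigcup_{h=0}^{\ell-1}N_u\bigl((a_h(u),u]\bigr).$$

All steps are effective. To a sequence that is not a play we assign $\emptyset$. Property (1) holds with $k=3\ell s+2\ell^2$, which has the stated order.

*Passing to prefixes.* Suppose that all points of $Q_1,\dots,Q_j$ are less than $n$, and that $n\le n'$. Write $c|n$ for the prefix of $c$ of length $n$. Then

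$$c\in B_j(n')\quad\Longrightarrow\quad c|n\in B_j(n).\tag{b}$$

For $j=0$ this is prefix-closure. For $j\ge1$, induction gives $c|n\in B_{j-1}(n)$, and clearly $Q_j\sqsubseteq c|n$. Suppose that some $R\sqsubseteq c|n$ of size at most $s+2\ell$ forces $Q_j$ in $B_{j-1}(n)$. By the induction hypothesis, applied to each member of $B_{j-1}(n')$, it forces $Q_j$ in $B_{j-1}(n')$ as well. This contradicts $c\in B_j(n')$.

*Counting errors.* We prove by downward induction on $j$ that, for all rounds $u$,

$$\operatorname{err}\bigl(c_u,(a_j(u),u]\bigr)\le 2\eta(\ell-j)\,(u-a_j(u)).\tag{c}$$

For $j=\ell$ the interval is empty. Assume (c) for some $j\ge1$, and consider $J=(a_{j-1}(u),u]$, which we may suppose nonempty. All rounds in $J$ have level at least $j$. Let $v_1<\dots<v_m$ be those of level exactly $j$, where possibly $m=0$. Then $J$ is the disjoint union of $I_{v_1},\dots,I_{v_m}$ and $(a_j(u),u]$. The last interval is covered by the induction hypothesis.

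Let $v$ be one of the $v_p$. The interval $I_v$ consists of $v$ and $I'=(a_j(v-1),v-1]$. We have $e_v\sqsubseteq c_v$. If $I'$ is nonempty, then $j<\ell$ and $N_{v-1}(I')\subseteq S_{v-1}\sqsubseteq c_v$. So (a) and the induction hypothesis for round $v-1$ give

$$\operatorname{err}(c_v,I_v)\le\bigl(2\eta(\ell-j)+\eta\bigr)|I_v|.$$

Next, let $Q^{(p)}$ be the value given to $Q_j$ in round $v_p$. We claim that $Q^{(p)}\sqsubseteq c_u$ for every $p$. This holds for $p=m$, since $Q^{(m)}\subseteq S_u$. Suppose it holds for $p+1$, and put $w=v_{p+1}$. The samples $Q_1,\dots,Q_{j-1}$ do not change during $J$, and their points are less than $|c_w|$. Since $\lambda(u)\ge j$, we have $c_u\in B_{j-1}(|c_u|)$. By (b), the prefix of $c_u$ of length $|c_w|$ lies in $B_{j-1}(|c_w|)$. This prefix is consistent with $R_w\subseteq Q^{(p+1)}$, and $R_w$ forces $Q^{(p)}$ in that set. The claim follows.

In particular, $N_v(I_v)\sqsubseteq c_u$ for each $v=v_p$. One more application of (a) yields

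$$\operatorname{err}(c_u,I_v)\le2\eta(\ell-j+1)|I_v|.$$

Summing over the parts of $J$ proves (c) for $j-1$.

For $j=0$ we obtain $\operatorname{err}(c_T,(0,T])\le2\eta\ell T$. Since $N_T((0,T])\subseteq S_T$, every $c$ as in (2) satisfies $\operatorname{err}(c,(0,T])\le(2\ell+1)\eta T=\delta T$. ∎

We cannot apply Lemma 3.4 directly to the set of all prefixes of the languages in $\Gamma$, because that set need not be recursive. We use instead trees determined by finitely many of the languages. A target that leaves such a tree has a small sample refuting all of those languages, and this sample is allowed a high rank.

**Lemma 3.5.** *Let $\Gamma$ be an indexed family of VC dimension at most $d$, and let $\varepsilon>0$. Then, for a suitable hypothesis space, $\Gamma$ has a ranked tell-tale system of size $O_\varepsilon(d^3\log(d+1))$ and bound $(1+\varepsilon)\log i+O_\varepsilon(1)$. The implied constants depend only on $\varepsilon$.*

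**Proof:** We may assume that $\varepsilon\le1$ is rational. Put $\beta=\varepsilon/24$, and choose a rational $\delta>0$ with $\delta\log(1/\beta)\le\varepsilon/8$. Let $k$ be given by Lemma 3.4.

*The hypothesis space.* For $2^m\le j<2^{m+1}$ put $w_j=2^{-m}/((m+1)(m+2))$. These weights sum to 1, their tails are computable, and

$$\log(1/w_j)\le\log j+2\log(\log j+2).$$

For a finite list $H$ of examples, let $m_j(H)$ be the number of its terms that are not examples of $L_j$, and put

$$W(H)=\sum_j w_j\beta^{m_j(H)}.$$

Let $W(H,x,y)$ be the part of this sum taken over the $j$ with $L_j(x)=y$. All these reals are uniformly computable, and $W(H)>0$. At least one $y$ satisfies $W(H,x,1-y)<(\frac12+\beta)W(H)$, and a strict inequality between computable reals can be verified in finite time. Let $G_H(x)$ be the first $y$ for which it is verified. With the lists coded by numbers, the languages $G_H$ form a hypothesis space.

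If $e$ is not an example of $G_H$, then appending $e$ to $H$ multiplies $W$ by at most $\frac12+2\beta$. Call $e_1,\dots,e_T$ a *mistake list* if no $e_u$ is an example of $G_{e_1,\dots,e_{u-1}}$. For a mistake list $H$ of length $T$ we get $w_i\beta^{m_i(H)}\le W(H)\le(\frac12+2\beta)^T$. Since $\log(1+4\beta)\le\varepsilon/4$, it follows that

$$(1-\varepsilon/4)\,T\le\log(1/w_i)+m_i(H)\log(1/\beta).\tag{d}$$

*The trees.* For an integer $b\ge0$, a *$b$-refutation* is a sample of size at most $d+1$ which is a sample of no $L_j$ with $1\le j<2^{b^2}$. In particular, $\emptyset$ is a 0-refutation. For $b\ge1$, let $\mathcal A(b)$ be the set of strings $c$ such that no $b$-refutation $F$ satisfies $F\sqsubseteq c$.

This set is prefix-closed and recursive uniformly in $b$, and it grows with $b$. Every trace of $\mathcal A(b)_n$ on $d+1$ points is a trace of $\Gamma$. Hence $\mathcal A(b)$ is a $d$-tree. We equip it with the selector of Lemma 3.4.

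*The triples.* Put $t_0=0$, $t_1=2$, and $t_{q+1}=t_q^2$ for $q\ge1$. A *record* consists of an integer $b\ge0$, a $b$-refutation $F$, and a sequence $(c_1,e_1),\dots,(c_T,e_T)$ with $T\ge0$, subject to two conditions.

- The list $H=e_1,\dots,e_T$ is a mistake list.
- For every $p\ge0$, the *$p$-th segment*, formed by the rounds $u$ with $t_p<u\le\min(T,t_{p+2})$, is a play for $\mathcal A(b+t_{p+2})$.

The segments overlap, and each round belongs to at most two of them. Let $S^{(p)}$ be the sample that the selector assigns to the $p$-th segment. Let $q$ be least with $T<t_{q+2}$. Then $t_q\le\sqrt T$, because either $q=0$ or $T\ge t_{q+1}=t_q^2$. The triple of the record is

$$\bigl(F\cup S^{(q)}\cup S^{(q+1)},\ b+T,\ H\bigr).$$

Being a record is decidable, so these triples form a recursively enumerable set. Their samples have size at most $d+1+2k$. The record with $b=T=0$ and $F=\emptyset$ gives condition (1) of Definition 3.1.

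For the other two conditions, fix a record whose sample is a sample of $L_i$. Put $b'=b+t_{q+2}$, so that $b'>b+T$.

*Condition (2).* Since $F\sqsubseteq L_i$, we have $b\le\sqrt{\log i}$. If also $b'\le\sqrt{\log i}$, then the rank is less than $\sqrt{\log i}$ and we are done.

Otherwise $i<2^{b'^2}$, so all prefixes of $L_i$ belong to $\mathcal A(b')$. Apply Lemma 3.4 to the $q$-th segment and a sufficiently long prefix of $L_i$. We obtain $m_i(H)\le t_q+\delta T\le\sqrt T+\delta T$, and (d) becomes

$$(1-3\varepsilon/8)\,T\le\log(1/w_i)+\sqrt T\log(1/\beta).$$

The last term is at most $\varepsilon T/40+O_\varepsilon(1)$, and $(1-2\varepsilon/5)^{-1}\le1+2\varepsilon/3$. Therefore

$$b+T\le\sqrt{\log i}+(1+2\varepsilon/3)\bigl(\log i+2\log(\log i+2)\bigr)+O_\varepsilon(1)\le(1+\varepsilon)\log i+O_\varepsilon(1).$$

*Condition (3).* Suppose $G_H\ne L_i$. If some $b'$-refutation $F'$ is a sample of $L_i$, take the record consisting of $b'$, $F'$ and no moves. Its sample is $F'$ and its rank is $b'>b+T$.

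Otherwise all prefixes of $L_i$ belong to $\mathcal A(b')$, and hence to $\mathcal A(b+t_{q+3})$. Choose $x$ with $G_H(x)\ne L_i(x)$, and a prefix $c$ of $L_i$ whose length exceeds $x$ and all $|c_u|$. Append the move $(c,(x,L_i(x)))$. The examples still form a mistake list. Round $T+1$ can belong only to segments $q$ and $q+1$. These remain plays, because $S^{(q)}\cup S^{(q+1)}\sqsubseteq c$. So we have a record of rank $b+T+1$.

Each of the two segments used in the sample of the new record is empty or ends with the new move. By Lemma 3.4(1), and since $F\sqsubseteq L_i$, that sample is a sample of $L_i$. ∎

Lemmas 3.2 and 3.5 together give our main result.

**Theorem 3.6.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $\Gamma=L_1,L_2,\dots$ be an indexed family of VC dimension at most $d$. Then there are a hypothesis space, which may contain languages outside $\Gamma$, and an inference machine $M$ identifying $\Gamma$ from complete data such that, for every $i$,*

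*(1) $M$ makes at most $(1+\varepsilon)\log i+C_\varepsilon$ mind changes on every complete presentation of $L_i$, and*

*(2) $L_i$ has a characteristic sample for $M$ with at most $C_\varepsilon d^3\log(d+1)$ examples.*

Note that the first bound does not depend on $d$, and the second does not depend on $i$. By Proposition 3.1, the factor $1+\varepsilon$ cannot be replaced by a constant less than 1, even if (2) is dropped.

**Example 3.1.** Fix $n$ and $D$, and consider the sets

$$\{x\in\mathbb N^n\mid P(x)\ge0\},$$

where $P$ is an integer polynomial of degree at most $D$. They form an indexed family. Its VC dimension is at most $\binom{n+D}{n}$, the dimension of the space of these polynomials over the reals. For suitable $n$ and $D$, equivalence is undecidable by the negative solution of Hilbert's tenth problem[16], because the set defined by $-P^2$ is empty exactly when $P$ has no zero in $\mathbb N^n$. So the assumption of Mukouchi's characterization fails.

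Theorem 3.6 applies nevertheless. Index the polynomials by binary descriptions. Then a target described by $m$ bits costs at most $(1+\varepsilon)m+O_\varepsilon(1)$ mind changes, while the size of its characteristic sample is bounded independently of $m$.

## 4. Inductive Inference with Guesses from the Family

We now require every guess to name a language of $\Gamma$. If mind changes are not counted, small characteristic samples still exist. The next theorem applies to every indexed family, since its bound involves only the languages up to the target. Let $d_i$ be the maximum of 1 and the VC dimension of $\{L_1,\dots,L_i\}$.

**Theorem 4.1.** *Every indexed family $\Gamma$ is identified from complete data, with respect to $\Gamma$ itself, by a machine for which each $L_i$ has a characteristic sample of at most $43d_i^2$ examples.*

**Proof:** Call two points *$n$-equivalent* if none of $L_1,\dots,L_n$ separates them. Let $X_n$ be the finite set of least points of the equivalence classes. Let $\Delta_n$ be the class of all languages $L$ such that every sample of $L$ of size at most $d_n+1$ is a sample of one of $L_1,\dots,L_n$.

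Then $L_n\in\Delta_n$, and $\Delta_n$ has VC dimension at most $d_n$. Since $d_n+1\ge2$, no member of $\Delta_n$ separates $n$-equivalent points. So $\Delta_n$ is finite, and its members are determined by their values on $X_n$.

Apply Theorem 2.3 repeatedly, each time removing the member found. This lists $\Delta_n$ and gives each member $L$ a sample $E_n(L)\sqsubseteq L$ on $X_n$, of size at most $40d_n^2$, which is a sample of no later member.

Let $n(i)\le i$ be the least $n$ with $L_i\in\Delta_n$. For each value $a$ among the numbers $d_m$ with $m<n(i)$, take the largest such $m$ with $d_m=a$. Since $L_i\notin\Delta_m$, there is a sample of $L_i$ of size at most $a+1$ which is a sample of none of $L_1,\dots,L_m$. It is then a sample of no member of any $\Delta_{m'}$ with $m'\le m$ and $d_{m'}=a$. Let $S_i$ be the union of these samples and $E_{n(i)}(L_i)$. Then

$$|S_i|\le\sum_{a=1}^{d_i}(a+1)+40d_i^2\le42d_i^2.$$

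Suppose $S_i\sqsubseteq L_j$ and $L_j\ne L_i$. By construction, either $n(j)>n(i)$, or $n(j)=n(i)$ and $L_j$ precedes $L_i$ in the list of $\Delta_{n(i)}$. Consequently

$$S_i\sqsubseteq L_j\ \text{ and }\ S_j\sqsubseteq L_i\quad\Longrightarrow\quad L_i=L_j.\tag{e}$$

The sets $X_1,\dots,X_i$ can be computed with an oracle for the halting problem. Given them, all the choices above can be made by finite searches over samples on these sets, always taking the first suitable object. By the limit lemma, there are computable samples $S_{i,t}$ with $S_{i,t}=S_i$ for all sufficiently large $t$.

On data $D$ with largest point $t$, the machine guesses the least $j\le t$ with $S_{j,t}\subseteq D\sqsubseteq L_j$. If there is none, it keeps its previous value.

Since $d_i$ is nondecreasing, it suffices to treat the least index $i$ of a language. Choose $t^*\ge i$ such that $S_{j,t}=S_j$ for all $j\le i$ and $t\ge t^*$. Suppose

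$$S_i\cup\{(t^*,L_i(t^*))\}\subseteq D\sqsubseteq L_i.$$

Then $i$ passes the test. By (e), no smaller index does. So the machine guesses $i$, which proves both identification and the bound. ∎

The construction of the samples $S_i$ uses no computability. It therefore also shows that every countable class of VC dimension at most $d$ has preference-based teaching dimension[6], and hence no-clash teaching dimension, at most $42d^2$.

Conversely, characteristic samples for any machine satisfy (e), as we see by feeding it $S_i\cup S_j$. Thus the quadratic lower bound for no-clash teaching announced in [21] implies that the order $d^2$ in Theorem 4.1 is best possible. We do not use that bound. The following simple fact already explains why the VC dimension is the appropriate hypothesis.

**Corollary 4.2.** *An indexed family $\Gamma$ has finite VC dimension if and only if there is a number $k$ such that, for every recursive set $Y$, the family $L_1\cap Y,L_2\cap Y,\dots$ is identifiable from complete data with characteristic samples of size at most $k$.*

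**Proof:** Intersecting with $Y$ does not increase the VC dimension, so one direction follows from Theorem 4.1. For the other, let $Y$ be a shattered set of $m$ points. The $2^m$ languages $L_i\cap Y$ agree outside $Y$. By (e), the parts on $Y$ of their characteristic samples are pairwise distinct. Hence $2^m\le(2m+1)^k$, which bounds $m$. ∎

Gold's identification by enumeration uses guesses from $\Gamma$ and makes at most $i-1$ mind changes on $L_i$. So, in finite VC dimension, either resource alone can be bounded with such guesses. Our last theorem shows that in general they cannot be bounded together.

**Theorem 4.3.** *There is an indexed family $\Gamma$ of VC dimension 1, with $L_i\ne L_j$ whenever $i\ne j$, which has the following property. Let $M$ identify $\Gamma$ with respect to a hypothesis space all of whose languages belong to $\Gamma$. Suppose that for some $k$ every language of $\Gamma$ has a characteristic sample for $M$ of size at most $k$. Then there is a single language in $\Gamma$ on whose complete presentations $M$ makes arbitrarily many mind changes.*

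**Proof:** Let $p$ range over the triples $(M,G,k)$ of a program for a machine, a program for a hypothesis space, and a number. Effectively reserve for each $p$ its own distinct points $z$, $y_0,\dots,y_k$ and $x_{j,t}$ for $j,t\ge0$. We run the following constructions for all $p$ in parallel, and index the languages in the order in which they are introduced.

First introduce $A_a=\{z,y_a\}$ for $0\le a\le k$. Put $Z=\{z\}$. We keep sequences $\sigma_0,\dots,\sigma_k$, initially empty, such that $\sigma_a$ consists of examples of $Z$ and does not mention $y_a$. Thus $\sigma_a$ also consists of examples of $A_a$.

Stage $j$ $(j\ge0)$:

(i) For each $a$ such that $M(\sigma_a)$ is a guess, search for a point at which $G_{M(\sigma_a)}$ differs from $Z$.

(ii) Introduce a language $Z_j$, which so far contains only $z$. Search for a number $a$ and an extension $\sigma'$ of $\sigma_a$, by examples of $Z$ not mentioning $y_a$, such that $M(\sigma')$ is a guess different from $M(\sigma_a)$.

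(iii) If this search ends at step $t$, add $x_{j,t}$ to $Z_j$, replace $\sigma_a$ by $\sigma'$, and go to Stage $j+1$.

Whether $x_{j,t}\in Z_j$ is decided by running $t$ steps, so $\Gamma$ is an indexed family. For each $p$, at most one $Z_j$ remains equal to $Z$, so all the languages are distinct. If two points lie in a common language, one of them is a point $z$, and the other never occurs without it. Hence the VC dimension is 1.

Now let $p=(M,G,k)$ satisfy the hypotheses. Suppose a search in (i) never ends. Then the guess in question names $Z$. But all the $Z_j$ introduced so far have received a second point, so $Z\notin\Gamma$. This contradicts the assumption on the hypothesis space.

Suppose a search in (ii) never ends. Then $Z=Z_j\in\Gamma$, and $Z$ has a characteristic sample of size at most $k$. This sample omits some $y_a$. Appending it to $\sigma_a$ makes $M$ guess $Z$, and by (i) this guess differs from $M(\sigma_a)$. So the search would have ended.

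Hence all stages are completed, and some $a$ is chosen infinitely often. The successive values of $\sigma_a$ cause arbitrarily many mind changes, and each of them extends to a complete presentation of $A_a$. ∎

## 5. Concluding Remarks

For an indexed family of finite VC dimension, a computable machine working from complete data can combine characteristic samples of bounded size with a number of mind changes arbitrarily close to the optimal worst-case rate. Decidable equivalence is not needed for this. What is needed in general is the freedom to guess languages outside the family.

Our bounds count examples. They do not limit the magnitude of the points in a sample, or the running time of the machines. We also do not know whether $d^3\log(d+1)$ in Theorem 3.6 can be lowered to $d^2$ while keeping $(1+\varepsilon)\log i+O_\varepsilon(1)$ mind changes.
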